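# Low Dimension Does Not Imply a Large Soft Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a sign-matrix can be realized by $d$-dimensional halfspaces, then under every product distribution it has an arrangement with average margin at least $1/d$. Kallweit and Simon asked whether the theory of the average margin survives when large margins are clipped, as they are by the hinge loss. We show that it fails already for halfspaces. There is a distribution on $\{-1,1\}^d$ for which every kernel, even one designed for this distribution, needs weight vectors of norm $\exp(\Omega((\log d/\log\log d)^2))$ to bring the hinge loss of noise-free halfspaces below $1-o(1)$. A second construction shows that halfspaces cannot be learned from polynomially many non-adaptive statistical queries, even when the distribution on the instances is known exactly.

## 1 Introduction

Low dimension and a large margin are the two classical reasons why a linear classifier generalizes. A large margin can be turned into low dimension by random projection. For the hard margin, the converse fails by an exponential factor (Buhrman et al., 2007; Sherstov, 2008), and it fails even in dimension three (Hatami et al., 2020).

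In these counterexamples, however, the hard distribution on the instances depends on the target concept. A learner who knows the distribution, perhaps from unlabeled data, can adapt the kernel to it. Such a learner would also be content with a soft margin. This paper asks whether low dimension guarantees a large margin in this more favorable situation.

The existing theory suggests that it does. A known distribution on the instances and a prior on the concepts form a product distribution on the entries of a sign-matrix. Under such a distribution, the transformation of Forster (2002) turns any $d$-dimensional arrangement into one with average margin at least $1/d$ (see Hatami et al., 2022). The SQ-dimension is at most $2d^2$ (Sherstov, 2008). Kallweit and Simon (2011) showed that the SQ-dimension, the generalized Forster bound and the average margin complexity under product distributions are polynomially related.

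Kallweit and Simon also pointed out a weakness of the average margin: a few very large margins can pay for many bad ones. They proposed to clip the margins, which amounts to using the hinge loss, and asked whether similar results hold for the "average clipped margin". Their other open problems, on distribution-independent SQ-learning, were addressed by Feldman (2017).

To our knowledge, no superpolynomial lower bound was known for the clipped margin of halfspaces under a product distribution. Kamath et al. (2020) derive lower bounds for distribution-dependent embeddings from the SQ-dimension, which is polynomial here. Daniely et al. (2014) prove limitations of kernel methods for halfspaces, but with noisy labels. The recent separation of SQ-learning from linear methods by Patel (2026) uses a class whose dimension complexity is large.

Our main results are as follows.

- In Section 3, we dualize the clipped margin. Under worst-case distributions it coincides with the hard margin, as the average margin does. We also obtain a clipped version of the Forster bound.

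- In Sections 4 and 5, we show that the polynomial relations under product distributions break down. More formally, let
$$K_d=\exp\big(c\,(\log d/\log\log d)^2\big)$$
for a suitable constant $c>0$. There is a matrix of $d$-dimensional halfspaces on which, under the uniform distribution, every kernel predictor of norm at most $K_d$ has average hinge loss at least $1-1/\log d$. The zero predictor has loss $1$.

- As a by-product, we obtain quasi-polynomial lower bounds for weakly learning halfspaces in two settings. The first is CSQ-learning when the distribution is known up to $o(1)$ in total variation. The second is SQ-learning under an exactly known distribution, with noise rates that are at most $1/2$ everywhere and $o(1)$ on average. In the lower bounds for Massart noise by Diakonikolas and Kane (2022) and Nasser and Tiegel (2022), the distribution on the instances depends on the target.

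- In Section 6, we show that non-adaptive SQ-learning of noise-free halfspaces has complexity $d^{\Omega(\log\log d)}$ under a fixed, known distribution. The same bound holds for non-interactive locally private learning with unlimited public unlabeled data. The lower bounds of Daniely and Feldman (2019) and Dagan and Feldman (2020) need an unknown distribution.

## 2 Definitions, Notations, and Facts

**Matrices and Norms:** The rows of a sign-matrix $A\in\{-1,1\}^{m\times n}$ are instances, and its columns $A_j$ are concepts. The *dimension complexity* $\mathrm{dc}(A)$ is the least rank of a real matrix with sign pattern $A$. We write $\circ$ for the entrywise product and $\|\cdot\|_2$ for the spectral norm. Inequalities between matrices are meant entrywise.

An *arrangement* consists of vectors $u_i,v_j$ in the unit ball of a Hilbert space. The matrices $(\langle u_i,v_j\rangle)$ form the unit ball of the norm $\gamma_2$. Its dual norm satisfies (Linial et al., 2007)
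$$\gamma_2^*(M)\le\sqrt{mn}\,\|M\|_2 . \tag{1}$$

**Margins:** The *margin parameters* of an arrangement are $\gamma_{i,j}=A_{i,j}\langle u_i,v_j\rangle$. The *margin complexity* $\mathrm{mc}(A)$ is the reciprocal of the largest achievable value of $\min_{i,j}\gamma_{i,j}$.

For a probability matrix $Y=(y_{i,j})$, the *average margin complexity* is $\overline{\mathrm{mc}}_Y(A)=1/\gamma_2^*(Y\circ A)$. Kallweit and Simon (2011, Theorem 1) showed that
$$\max_Y\overline{\mathrm{mc}}_Y(A)=\mathrm{mc}(A). \tag{2}$$

**Clipped Margin:** For $K>0$, let
$$\mathrm{clip}_{Y,K}(A)=\max_{\gamma_2(M)\le K}\ \sum_{i,j}y_{i,j}\min\{A_{i,j}M_{i,j},1\}.$$
With $\gamma=1/K$, this is the largest $Y$-average of $\min\{\gamma_{i,j},\gamma\}$, divided by $\gamma$. Equivalently, $1-\mathrm{clip}_{Y,K}(A)$ is the least average hinge loss achievable with features of norm at most $1$ and weight vectors of norm at most $K$. The features may depend on $Y$. We omit $Y$ when it is uniform.

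**Statistical Queries:** A *statistical query* is a $[-1,1]$-valued function of an instance $i$ and a label $\ell\in\{-1,1\}$. It can be written as $\phi_0(i)+\ell\phi_1(i)$ with $|\phi_1|\le1$. The oracle returns its expectation up to an additive *tolerance* $\tau$. A *CSQ-learner* only asks queries with $\phi_0=0$. A *non-adaptive* learner chooses all its queries before it sees any answer.

Learners may be randomized and computationally unbounded. A learner has *complexity at most $K$* if it asks at most $K$ queries, each of tolerance at least $1/K$. We will use the following immediate fact. If $\Psi\in\mathbb R^{m\times m}$ satisfies $\|\Psi\|_2\le\delta m$, then
$$\frac1m\sum_j\Big(\frac1m\langle\phi,\Psi_j\rangle\Big)^2\le\delta^2\qquad\text{for all }\phi\in[-1,1]^m. \tag{3}$$

**Fourier Analysis:** Expectations over a group refer to the uniform distribution. Let $h$ be a function on a group $G\cong\mathbb F_2^\nu$. The matrix $(h(x+y))_{x,y}$ has eigenvalues $|G|\,\hat h(\lambda)$. Its rank is therefore the number of nonzero Fourier coefficients of $h$.

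## 3 Clipped Margin Maximization and its Dual

The following result is the usual hinge-loss duality, written for matrices. Clipping allows the adversary to discard probability mass at a price equal to that mass.

**Theorem 1** *For every sign-matrix $A$, probability matrix $Y$ and $K>0$:*
$$\mathrm{clip}_{Y,K}(A)=\min_{0\le Z\le Y}\Big(1-\sum_{i,j}z_{i,j}+K\gamma_2^*(Z\circ A)\Big).$$

**Proof:** For $y\ge0$ and real $b$, we have $y\min\{b,1\}=\min_{0\le z\le y}(y-z+zb)$. Hence
$$\mathrm{clip}_{Y,K}(A)=\max_{\gamma_2(M)\le K}\ \min_{0\le Z\le Y}\Big(1-\sum_{i,j}z_{i,j}+\langle Z\circ A,M\rangle\Big).$$
Both domains are compact and convex, and the objective is affine in each variable. We exchange maximum and minimum and use the definition of the dual norm. ■

**Corollary 2**

1. $\min_Y\mathrm{clip}_{Y,K}(A)=\min\{1,K/\mathrm{mc}(A)\}$.
2. *If $\Psi\in[-1,1]^{m\times n}$ and $\Psi\circ A\ge0$, then*
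$$\mathrm{clip}_K(A)\le1-\frac1{mn}\sum_{i,j}|\Psi_{i,j}|+K\frac{\|\Psi\|_2}{\sqrt{mn}}. \tag{4}$$

**Proof:** In the first claim, an arrangement with optimal hard margin gives "$\ge$". The choices $Z=0$ and $Z=Y$, together with (2), give "$\le$". For the second claim, take $z_{i,j}=|\Psi_{i,j}|/(mn)$ and apply (1). ■

## 4 The Postponement Trick

To apply (4), we need a function $\psi$ with tiny Fourier coefficients. It must have absolute value close to $1$ almost everywhere, and it must *never* disagree in sign with the target.

Our starting point is that a polynomial of degree about $\sqrt N$ sign-represents the parity of $N$ bits on most inputs (Aspnes et al., 1994; compare Alman and Williams, 2017). This alone does not suffice. To cancel the low-order Fourier coefficients, $\psi$ needs small corrections on the remaining inputs, and these corrections can have the wrong sign.

We postpone each correction to a rare event on which a fresh copy of the polynomial decides the label. On that event both signs are available. The fresh copy needs corrections of its own, but they are exponentially smaller, and we postpone those in turn.

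The events are organized as a decision list, in the manner of Beigel (1994). Telescoping dual solutions for decision lists appear in Thaler (2016). The point of our construction is that the dual solution stays below the uniform distribution and keeps almost all of its mass.

### 4.1 The Building Blocks

Let $r$ be a sufficiently large even integer, and let $c_0=1/2000$. Set
$$N=4\Big\lfloor\frac{r^2}{160\ln r}\Big\rfloor,\qquad t=\lceil4\log_2r\rceil,\qquad k=\Big\lfloor\frac{c_0r}{2t}\Big\rfloor,\qquad \eta=2^{-c_0r},\qquad B=2^{tk}.$$
Note that
$$B\eta\le2^{-c_0r/2}\le1/2. \tag{5}$$

The next lemma combines Jackson's theorem with amplification, as in Diakonikolas et al. (2010).

**Lemma 3** *There is a polynomial $R$ of degree at most $N/2$ that maps $[-N,N]$ into $[0,1]$ and satisfies $R(s)\ge1-\eta$ for $|s|\le r/2$ and $R(s)\le\eta$ for $r\le|s|\le N$.*

**Proof:** Let $w$ equal $4/5$ for $|s|\le r/2$, equal $1/5$ for $|s|\ge r$, and be linear in between. By Jackson's theorem, a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $6\lambda/D$ of a polynomial of degree $D$ (Rivlin, 1969). After rescaling, we obtain a polynomial $J$ of degree at most $145N/r$ with $|J-w|\le1/20$ on $[-N,N]$.

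Let $R(s)$ be the probability that more than half of $\lfloor r/290\rfloor$ independent coins of bias $J(s)$ show heads. This is a polynomial of degree at most $N/2$. In the two specified regions we have $J\ge3/4$ and $J\le1/4$, respectively. By Hoeffding's inequality, the error there is at most $\exp(-\lfloor r/290\rfloor/8)\le\eta$. ■

**Parity Blocks:** For $x\in\{-1,1\}^N$, let $s(x)=\sum_ix_i$ and $\chi(x)=\prod_ix_i$. Call $x$ *central* if $|s(x)|\le r$. Define
$$P(x)=\pm\prod_{j\text{ odd},\ |j|<r}(s(x)-j).$$
This polynomial has degree at most $r$. Since $s(x)$ is even, $P(x)$ is an integer with $1\le|P(x)|\le(2N)^r$. Both $P$ and $\chi$ change sign between consecutive even values of $s$ in $[-r,r]$. We can therefore choose the leading sign so that
$$\operatorname{sign}P(x)=\chi(x)\quad\text{for all central }x. \tag{6}$$

We split $R(s(x))=R^{\rm in}(x)+R^{\rm out}(x)$, where $R^{\rm in}$ is supported on the central points and $R^{\rm out}$ on the others. Thus $0\le R^{\rm in}\le1$ and $0\le R^{\rm out}\le\eta$.

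**Switches:** Let $\mathbb F$ be the field with $2^t$ elements. For $z\in\mathbb F^k$, let $\zeta(z)$ be the number of zero coordinates. Call $z$ *active* if $\zeta(z)>0$, and let $I(z)$ be the indicator that $z$ is not active. Define
$$\omega(z)=I(z)-\prod_{i=1}^k\big(1-2^t\cdot\mathbf 1[z_i=0]\big). \tag{7}$$
Then $\omega$ vanishes unless $z$ is active, and $|\omega|\le B$. Every factor of the product has mean zero.

**The Target Function:** We use levels $0,\dots,r$. Level $0$ consists of a parity block $x^0$. Each level $a\ge1$ consists of a parity block $x^a$ and a switch $z^a$. Let $G$ be the group of all assignments to these variables. With $\Lambda=k(2N)^r+1$, put
$$\theta=P(x^0)+\sum_{a=1}^r\Lambda^a\zeta(z^a)P(x^a),\qquad f=\operatorname{sign}\theta .$$
The highest nonzero term outweighs the sum of all lower terms. Hence $f=\operatorname{sign}P(x^a)$, where $a$ is the highest level with an active switch, and $a=0$ if there is none.

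### 4.2 Construction of the Dual Solution

Call a character of $G$ *heavy* if it involves at least $N/2$ coordinates of some parity block, or all $k$ coordinates of some switch. Write $g\equiv h$ if $g-h$ is a linear combination of heavy characters. We need three rules.

- **(R1)** If $g$ does not depend on $x^a$, then $\chi(x^a)R(s(x^a))\,g\equiv0$. Indeed, multiplication by $\chi$ turns monomials of degree at most $N/2$ into monomials of degree at least $N/2$.
- **(R2)** If $g$ does not depend on $z^a$, then $\omega(z^a)g\equiv I(z^a)g$. This holds because the factors in (7) have mean zero.
- **(R3)** If $h\equiv0$ depends only on levels above $a$, and $g$ depends only on levels up to $a$, then $gh\equiv0$. The heavy characters of $h$ are unchanged on the levels above $a$.

Let
$$U_a=\prod_{b=a}^rI(z^b)R^{\rm in}(x^b),\qquad U_{r+1}=1 .$$
The next lemma says that $U_a$ and $-U_a$ can both be imitated by functions whose sign agrees with $f$.

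**Lemma 4** *For $1\le a\le r+1$ and $\sigma\in\{-1,1\}$, there are functions $\Phi_a^\sigma$ and $E_a^\sigma$, depending only on the levels $a,\dots,r$, with the following properties.*

1. $|\Phi_a^\sigma|\le2B$.
2. *Wherever $\Phi_a^\sigma\ne0$, some switch on a level $\ge a$ is active, and $\operatorname{sign}\Phi_a^\sigma=f$.*
3. $\Phi_a^\sigma\equiv\sigma U_a+E_a^\sigma$ *and* $|E_a^\sigma|\le(B\eta)^{r+1-a}$.

**Proof:** We use downward induction, starting with $\Phi_{r+1}^\sigma=0$ and $E_{r+1}^\sigma=-\sigma$. For $a\le r$, let $\omega,I,\chi,R^{\rm in},R^{\rm out}$ be evaluated on level $a$, and set
$$\Phi_a^\sigma=(\sigma\omega+|\omega|\chi)\,R^{\rm in}U_{a+1}+|\omega|R^{\rm out}\,\Phi_{a+1}^{\chi},\qquad E_a^\sigma=|\omega|R^{\rm out}E_{a+1}^{\chi}.$$
The superscript $\chi=\chi(x^a)$ selects one of the two functions already constructed.

The two summands of $\Phi_a^\sigma$ have disjoint supports. They are bounded by $2B$ and $B\eta\cdot2B$, respectively. By (5), this proves the first property.

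Suppose that the first summand is nonzero. Then $z^a$ is active, no higher switch is active, and $x^a$ is central. So $f=\chi(x^a)$ by (6). Whenever $\sigma\omega+|\omega|\chi$ is nonzero, it equals $2|\omega|\chi$, so the summand has the sign of $f$. If the second summand is nonzero, it is a positive multiple of $\Phi_{a+1}^\chi$, and the induction hypothesis applies. This proves the second property.

For the third property, the induction hypothesis and (R3) give
$$|\omega|R^{\rm out}\Phi_{a+1}^{\chi}\equiv|\omega|\chi R^{\rm out}U_{a+1}+E_a^\sigma .$$
Consequently,
$$\Phi_a^\sigma\equiv\sigma\omega R^{\rm in}U_{a+1}+|\omega|\,\chi\,(R^{\rm in}+R^{\rm out})\,U_{a+1}+E_a^\sigma .$$
The middle term is $\equiv0$ by (R1). The first term is $\equiv\sigma IR^{\rm in}U_{a+1}=\sigma U_a$ by (R2). The bound on $E_a^\sigma$ follows from $|\omega|R^{\rm out}\le B\eta$. ■

**Lemma 5** *There is a function $\psi:G\to[-1,1]$ with $\psi f\ge0$ and $\mathbb E|\psi|\ge1-r^{-2}$ whose Fourier coefficient at every non-heavy character has absolute value at most $2^{-c_0r^2/2}$.*

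**Proof:** Evaluate $\chi,R^{\rm in},R^{\rm out}$ at $x^0$, and define
$$\psi=\chi R^{\rm in}U_1+R^{\rm out}\Phi_1^{\chi}.$$
The summands have disjoint supports. They are bounded by $1$ and by $2B\eta\le1$. The first has the sign of $f$ by (6), and the second by Lemma 4.

By (R3) and (R1),
$$\psi\equiv\chi\,(R^{\rm in}+R^{\rm out})\,U_1+R^{\rm out}E_1^\chi\equiv R^{\rm out}E_1^\chi .$$
The last function is bounded by $(B\eta)^r\le2^{-c_0r^2/2}$, and so are its Fourier coefficients.

It remains to bound the mass. Hoeffding's inequality gives
$$\Pr[|s(x)|>r/2]\le2e^{-r^2/(8N)}\le2r^{-5},$$
so $\mathbb ER^{\rm in}\ge1-r^{-4}$. The first summand of $\psi$ alone therefore yields
$$\mathbb E|\psi|\ge(1-r^{-4})^{r+1}(1-2^{-t})^{kr}\ge1-(r+1+kr)\,r^{-4}\ge1-r^{-2}.\qquad■$$

## 5 Dimension Complexity and Clipped Margin

We now make the heavy coefficients small as well, by replacing each coordinate with an inner product. Substitutions of this kind are standard (Krause and Pudlák, 1997; Sherstov, 2011).

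**Lemma 6** *Let $G=\prod_iF_i$ be a product of finite fields of characteristic two, and let $G'=\prod_i(F_i^{l_i}\times F_i^{l_i}\times F_i)$. Define $\pi:G'\to G$ coordinatewise by $(\alpha_i,\beta_i,\xi_i)\mapsto\langle\alpha_i,\beta_i\rangle+\xi_i$. Then:*

1. *$\pi$ maps the uniform distribution to the uniform distribution.*
2. *If a character $e$ of $G$ involves exactly the coordinates in $S$, then $e(\pi(\cdot))$ has $\prod_{i\in S}|F_i|^{2l_i}$ nonzero Fourier coefficients, each of absolute value $\prod_{i\in S}|F_i|^{-l_i}$.*
3. *Different characters give rise to disjoint Fourier supports.*

**Proof:** The summands $\xi_i$ ensure the first claim. A character has the form $e(z)=\prod_i(-1)^{\mathrm{Tr}(\lambda_iz_i)}$. For $\lambda_i\ne0$, the $\mathbb F_2$-bilinear form $\mathrm{Tr}(\lambda_i\langle\alpha_i,\beta_i\rangle)$ is nondegenerate. So all Fourier coefficients of the corresponding sign function of $(\alpha_i,\beta_i)$ have absolute value $|F_i|^{-l_i}$. This gives the second claim. Every character in the support of $e(\pi(\cdot))$ has frequency $\lambda_i$ in the variable $\xi_i$, which gives the third. ■

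**Theorem 7** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$, with $K_d=\exp(c(\log d/\log\log d)^2)$. There is a sign-matrix $A\in\{-1,1\}^{m\times m}$ with*
$$\mathrm{dc}(A)\le d\qquad\text{and}\qquad\mathrm{clip}_{K_d}(A)\le\frac1{\log d}.$$
*Its columns are halfspaces over $\{-1,1\}^d$. Its rows run, with equal multiplicities, through a subgroup of $\{-1,1\}^d$.*

**Proof:** Let $r$ be the largest even integer with $2^{5tr}\le d$, where $t=\lceil4\log_2r\rceil$. Then $r=\Theta(\log d/\log\log d)$.

Apply Lemma 6 to the group $G$ from Section 4. For the coordinates of the parity blocks, take $F_i=\mathbb F_2$ and $l_i=t$. For the coordinates of the switches, take $F_i=\mathbb F$ and $l_i=r$. Put $m=|G'|$ and
$$A_{x,y}=f(\pi(x+y)),\qquad\Psi_{x,y}=\psi(\pi(x+y))\qquad(x,y\in G').$$

*Dimension.* The function $\theta$ is a combination of at most $(r+1)k2^t(N+1)^r$ characters. Each involves at most $r$ parity coordinates and at most one switch coordinate. By Lemma 6, each gives rise to at most $2^{2tr}\cdot2^{2tr}$ characters of $G'$. Since $N+1\le2^{t/2}$, the function $\theta(\pi(\cdot))$ is a combination of at most $2^{5tr}\le d$ characters.

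Padding with zero coefficients, write it as $\sum_{l=1}^dw_le_l$. Then
$$A_{x,y}=\operatorname{sign}\sum_{l=1}^d\big(w_le_l(y)\big)\,e_l(x).$$
The map $x\mapsto(e_1(x),\dots,e_d(x))$ is a homomorphism into $\{-1,1\}^d$. This proves the claims about the dimension, the rows and the columns.

*Spectral norm.* By Lemma 6, each Fourier coefficient of $\psi(\pi(\cdot))$ stems from a single character of $G$. If this character is not heavy, the coefficient has absolute value at most $2^{-c_0r^2/2}$ by Lemma 5. If it is heavy, then $|\hat\psi|\le1$ gives the bound $\max\{2^{-tN/2},2^{-trk}\}$. Both $tN$ and $trk$ are $\Omega(r^2)$. For sufficiently small $c$, we therefore have
$$\|\Psi\|_2\le m/K_d^2. \tag{8}$$

*Clipped margin.* By Lemma 5, $\Psi\circ A\ge0$, and every column of $\Psi$ has the same mean absolute value $\mu\ge1-r^{-2}$. Now (4) and (8) give
$$\mathrm{clip}_{K_d}(A)\le r^{-2}+1/K_d\le1/\log d.\qquad■$$

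The matrix $A$ has SQ-dimension at most $2d^2$, and its average margin complexity is at most $d$ under every product distribution. Hence neither parameter polynomially bounds the norm needed for a constant clipped margin.

For this matrix the analysis is nearly tight. Since $1\le|\theta|\le\Lambda^{r+1}$, the arrangement in the proof shows that $\mathrm{mc}(A)\le\exp(O((\log d)^2/\log\log d))$.

Let $D$ denote the uniform distribution on the subgroup in Theorem 7.

**Corollary 8** *Let $L\ge0$ be a convex loss with $L(0)=1$ and $L'(0)=-\kappa<0$. For every map $u$ from $\{-1,1\}^d$ into the unit ball of a Hilbert space, there is a halfspace $h$ such that*
$$\mathbb E_{x\sim D}\,L\big(h(x)\langle u(x),w\rangle\big)\ge1-1/\log d\qquad\text{whenever }\|w\|\le K_d/\kappa .$$

**Proof:** Convexity and non-negativity give $L(b)\ge1-\min\{\kappa b,1\}$. Suppose that every column $j$ of $A$ had a vector $w_j$ violating the claim. Then the matrix $(\kappa\langle u(x),w_j\rangle)$ would contradict Theorem 7. ■

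After normalization, this covers the hinge, logistic, exponential and squared losses.

**Corollary 9** *In each of the following settings, every learner of complexity at most $K_d$ has expected error at least $1/2-o(1)$ for some target halfspace.*

1. *CSQ-learning without noise, where the distribution on the instances is promised to be pointwise at most $(1+o(1))D$.*
2. *SQ-learning under $D$, where the label of $x$ is flipped with an unknown probability that is at most $1/2$ for every $x$ and $o(1)$ on average.*

**Proof:** Choose the target $A_j$ uniformly at random. In the first setting, give row $i$ probability $|\Psi_{i,j}|/(\mu m)$. In the second, flip its label with probability $(1-|\Psi_{i,j}|)/2$. Rows that represent the same point can be merged. The expectation of $\ell\phi_1(i)$ is then $\langle\phi_1,\Psi_j\rangle/(\mu m)$ in the first setting and $\langle\phi_1,\Psi_j\rangle/m$ in the second.

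Let the oracle answer as if this expectation were zero whenever the tolerance permits. Fix the learner's randomness, and consider the run in which all answers are of this kind. By (3), (8) and Markov's inequality, it is the actual run for all but an $O(1/K_d)$ fraction of the targets.

The hypothesis of this run does not depend on $j$. By (3), its average absolute correlation with $\Psi_j$ is at most $K_d^{-2}$. This settles the first setting. For the second, note in addition that the entries of $A_j$ and $\Psi_j$ differ by $1-\mu=o(1)$ on average. ■

## 6 Non-Adaptive Learning under a Known Distribution

If the distribution is known, a halfspace with a large margin can be learned non-adaptively. It is approximately determined by estimates of the $d$ correlations between the label and the coordinates. We now show that, for general halfspaces, no polynomial list of statistics can take the place of these correlations.

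For this purpose we need a matrix $\Psi$ of small spectral norm that is half the *difference* of two halfspace matrices. The construction is independent of Section 4.

Let $r$ be large, and put $\rho=r^{2/3}$. On the torus $(\mathbb R/2\pi\mathbb Z)^r$, let $s(x)=\sum_i\cos x_i$. Define
$$P^+(s)=\prod_{j=1}^r\Big(s-\rho\cos\frac{j\pi}{r+1}\Big),\qquad P^-(s)=(s^2-\rho^2)P^+(s),$$
and let $\varphi=(\operatorname{sign}P^+-\operatorname{sign}P^-)/2$. Apart from finitely many points, $\varphi$ vanishes outside $[-\rho,\rho]$, and
$$\varphi(\rho\cos\alpha)=\operatorname{sign}\sin((r+1)\alpha)\qquad(0<\alpha<\pi).$$

**Lemma 10** *Every Fourier coefficient of $x\mapsto\varphi(s(x))$ has absolute value at most $r^{-r/13}$.*

**Proof:** We first recall the classical identity of Korkine and Zolotarev:
$$\int\varphi(s)s^j\,ds=0\qquad(0\le j<r).$$
To verify it, substitute $s=\rho\cos\alpha$. The integral becomes a multiple of
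$$\int_{-\pi}^{\pi}\operatorname{sign}\sin((r+1)\alpha)\cdot\cos^j\alpha\,\sin\alpha\,d\alpha .$$
All frequencies of the first factor are nonzero multiples of $r+1$. The remaining factor is a trigonometric polynomial of degree at most $r$, so the integral vanishes.

Let $\tilde\varphi(v)=\int\varphi(s)e^{-\mathrm ivs}\,ds$. Subtracting the Taylor polynomial of degree $r-1$ from the exponential gives
$$|\tilde\varphi(v)|\le2\rho\min\{1,(\rho|v|)^r/r!\}. \tag{9}$$

For $\xi\in\mathbb Z^r$, let $g_\xi(v)=\mathbb E\,e^{\mathrm ivs(x)-\mathrm i\langle\xi,x\rangle}$. Then $|g_\xi(v)|=\prod_i|J_{\xi_i}(v)|$, where $J_\nu$ is the Bessel function. Landau (2000) showed that $|J_\nu(v)|\le|v|^{-1/3}$ for all integers $\nu$ and real $v\ne0$. Thus
$$|g_\xi(v)|\le\min\{1,|v|^{-r/3}\}. \tag{10}$$

In particular, $g_\xi$ is integrable. By Fourier inversion and Fubini's theorem, the coefficient at $\xi$ equals $\frac1{2\pi}\int\tilde\varphi(v)g_\xi(v)\,dv$. Split this integral at $|v|=r^{1/4}$. By (9), (10) and $r!\ge(r/e)^r$, its absolute value is at most
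$$\rho\,r^{1/4}\Big((e\,r^{-1/12})^r+r^{-r/12}\Big)\le r^{-r/13}.\qquad■$$

**Theorem 11** *For all sufficiently large $d$, there are sign-matrices $A^+,A^-\in\{-1,1\}^{m\times m}$ that differ in a $1-o(1)$ fraction of their entries and satisfy*
$$\mathrm{dc}\big([A^+\ A^-]\big)\le d,\qquad\|A^+-A^-\|_2\le m\cdot d^{-\Omega(\log\log d)} .$$

**Proof:** Let $r$ be maximal with $2^{3r+2}\le d$. Put $\delta=r^{-r/13}$ and $m=\lceil\delta^{-2}\rceil$. Draw points $x^1,\dots,x^m,y^1,\dots,y^m$ independently and uniformly from the torus, and set
$$A^\pm_{i,j}=\operatorname{sign}P^\pm(s(x^i-y^j)),\qquad\Psi=(A^+-A^-)/2 .$$
Almost surely, no entry of $A^\pm$ is zero.

Each function $x\mapsto P^\pm(s(x-y))$ is a real trigonometric polynomial whose frequencies have $\ell_1$-norm at most $r+2$. These polynomials form a space of dimension at most $2^r\binom{2r+2}{r}\le d$. This bounds the dimension complexity.

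Next, expand the trace of $(\Psi\Psi^\top)^2$ into $m^4$ terms. A term with two different rows and two different columns has, as its expectation, the sum of the fourth powers of the absolute Fourier coefficients of $\varphi(s(\cdot))$. By Lemma 10 and Parseval's identity, this is at most $\delta^2$. There are at most $2m^3$ other terms, each at most $1$. Hence $\mathbb E\|\Psi\|_2^4\le3\delta^2m^4$.

By Hoeffding's inequality, an entry of $\Psi$ is zero with probability at most $2\exp(-r^{1/3}/2)$. We apply Markov's inequality twice. With probability at least $1/3$, we have $\|\Psi\|_2\le\sqrt{3\delta}\,m$, and the fraction of zero entries is at most $6\exp(-r^{1/3}/2)$. Since $r=\Theta(\log d)$, the theorem follows. ■

The construction does not rely on high precision. By (10), $s(x)$ has a density bounded by an absolute constant. With probability $1-o(1)$, all values $s(x^i-y^j)$ therefore have distance at least $m^{-3}$ from the roots of $P^-$. In that case the features can be rounded to $O(r^2\log r)$ bits without changing a sign.

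**Corollary 12** *There is a finitely supported distribution on $\mathbb R^d$ under which every non-adaptive SQ-learner for halfspaces with expected error at most $0.49$ has complexity $d^{\Omega(\log\log d)}$. This holds even if the learner knows the distribution.*

**Proof:** Use the uniform distribution on the rows in Theorem 11, and let $\varepsilon=d^{-\Omega(\log\log d)}$ satisfy $\|\Psi\|_2\le\varepsilon m$. Choose a target $A_j^\pm$ uniformly at random. Whenever the tolerance permits, let the oracle return the exact answer for $A_j^+$.

Consider a learner of complexity at most $\varepsilon^{-1/2}$, and fix its randomness. This fixes its queries. The expectations of a query under $A_j^+$ and $A_j^-$ differ by $2\langle\phi_1,\Psi_j\rangle/m$. By (3) and Markov's inequality, the two targets receive identical answers for all but a $4\sqrt\varepsilon$ fraction of the indices $j$.

For such an index, the learner outputs the same hypothesis for both targets. Its two errors add up to at least the fraction of rows on which the targets differ. The average error is thus at least $1/2-o(1)$. ■

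By contrast, adaptive SQ-learners need resources only polynomial in $d$ and the bit length of the instances (Dunagan and Vempala, 2008).

For a constant privacy parameter, a non-interactive locally private protocol can be simulated, up to an arbitrarily small constant statistical distance, by a non-adaptive SQ-algorithm whose complexity is polynomial in the number of users (Kasiviswanathan et al., 2011). Such a protocol therefore needs $d^{\Omega(\log\log d)}$ users to learn halfspaces, however much public unlabeled data it has.

**Conclusions:** The three notions of margin behave differently on $d$-dimensional halfspaces under a product distribution.

(a) The average margin complexity is at most $d$.

(b) The norm needed for a constant clipped margin can be quasi-polynomial in $d$ by Theorem 7. It is at most exponential. Indeed, the columns have an $\varepsilon$-cover of size $O(1/\varepsilon)^d$ (Haussler, 1995), and using the cover as features gives clipped margin $1-2\varepsilon$ with norm $O(1/\varepsilon)^{d/2}$.

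(c) The hard margin complexity is not bounded by any function of $d$.

The question of Kallweit and Simon thus has a two-part answer. Their duality theorem for worst-case distributions carries over to the clipped margin. The polynomial relation to the SQ-dimension does not, even for halfspaces.

**Open Problems:** Our lower bounds are superpolynomial but not exponential, and the gap in (b) remains open. We also do not know whether Corollary 12 holds with a bound as large as $K_d$. Finally, our arguments use the convexity of the loss. They do not exclude a predictor of polynomial norm that has a large margin on most instances and a hugely negative margin on the rest.
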